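# Learning Regular Omega Languages with Few FDFA Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many membership and equivalence queries are needed to learn a regular ω-language when hypotheses are families of DFAs (FDFAs). The algorithm $L^\omega$ of Angluin and Fisman is polynomial in the periodic FDFA, which can be factorially larger than the family being learned. We give a learner that asks $O(|\Sigma|N\log N)$ equivalence queries, where $N$ is the size of the smallest saturated FDFA for the target. Its hypotheses are saturated. Their size, and the number and length of its membership queries, are polynomial in $N$, $|\Sigma|$ and the counterexample length. With shortest counterexamples the last parameter disappears. For arbitrary teachers it cannot be removed: on targets whose syntactic FDFA has at most $n$ leading states and size $O(n^2)$, every learner needs $2^{\Omega(n^{1/3})}$ queries or a hypothesis of that size. Our learner uses exhaustive search between queries, and we do not obtain polynomial running time.

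## 1 Introduction

The $L^*$ algorithm [1] learns a DFA with $n$ states from at most $n$ equivalence queries, none with more than $n$ states. Long counterexamples affect only the number of membership queries, and only logarithmically [22]. For applications to reactive systems one would like a similar guarantee for languages of infinite words.

Maler and Pnueli [20] extend $L^*$ to the languages of deterministic weak automata. Farzan et al. [13] treat all regular ω-languages by learning the encoding of ultimately periodic words due to Calbrix, Nivat and Podelski [10]. Other polynomial bounds are known for hypotheses that are multiplicity automata [3], and for teachers that reveal information about the runs of a target automaton [21].

Angluin and Fisman [5] use families of DFAs. Their algorithm $L^\omega$ learns the periodic, the syntactic or the recurrent FDFA of the target. The last two can be factorially smaller than the first, but all three variants are analyzed in terms of the periodic family. They ask for a learner that is polynomial in the family it learns. Later work adds classification trees [17] and another canonical family [18].

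Bohn and Löding [8] point out that the hypotheses of $L^\omega$ need not be saturated, so they need not denote ω-languages. Bohn, Li, Löding and Schewe [6] decide saturation in polynomial time and obtain a polynomial passive learner for syntactic FDFAs. Chase and Freitag [12] infer query bounds for FDFAs from estimates of their Littlestone and consistency dimensions. We do not use these estimates. Our lower bound shows that, under normalized acceptance, no polynomial query bound holds for hypotheses of the size of the target.

We first remove the periodic family from the query bounds. Let $N$ be the size of the smallest saturated FDFA for the target, which is at most that of the recurrent FDFA. Our learner asks $O(|\Sigma|N\log N)$ equivalence queries against every teacher, and every hypothesis is a saturated FDFA. The total size of its queries is polynomial in $N$, $|\Sigma|$ and the length $\ell$ of the longest counterexample. If counterexamples are shortest possible, it is polynomial in $N$ and $|\Sigma|$.

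The learner follows the halving algorithm [19], and replaces the majority by a small committee as in Bshouty et al. [9]. The obstacle is that the product of the committee members is exponentially large. We show that on words with short periods a small FDFA can poll the members one after another.

We then show that the hypotheses must grow with $\ell$. No learner has both the number of queries and the hypothesis size polynomial in the syntactic or recurrent FDFA alone, even with unlimited time. So the question of [5] has a negative answer if it asks for the guarantee of $L^*$. Whether *time* polynomial in $N$ and $\ell$ is possible remains open.

The lower bound is an adversary argument of the kind used in [2, 14]. Its languages are variants of those of Kuperberg and Skrzypczak [16], with nondeterminism resolved at random (compare [11]). The idea of making all states distinguishable by additional suffixes is due to Bohn and Löding [7].

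## 2 Preliminaries

Let $\Sigma$ be an alphabet of $k$ letters. A *pair* $(u,v)$ consists of finite words with $v$ nonempty. It represents $uv^\omega$ and has length $|u|+|v|$. Two regular ω-languages that agree on all such words are equal. We write $x\sim_L y$ if $xw\in L\iff yw\in L$ for every ω-word $w$.

Automata are deterministic and complete, and all their states are reachable. We write $M(u)$ for the state that $M$ reaches on $u$, and $|M|$ for its number of states. A deterministic Büchi automaton (DBA) has marked transitions, and accepts if its run takes marked transitions infinitely often.

An FDFA $\mathcal F=(M,\{A_q\})$ has a leading automaton $M$ and a progress DFA $A_q$ for each state $q$ of $M$. Its *size* is its total number of states. A pair $(u,v)$ is *normalized* if $M(uv)=M(u)$. Such a pair is accepted if $A_{M(u)}$ accepts $v$. Any other pair is first unrolled to a normalized pair $(uv^i,v^j)$, as in [5].

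The family is *saturated* if its answer on $(u,v)$ depends only on $uv^\omega$. Saturation is decidable, and a saturated FDFA accepts exactly the pairs representing the ultimately periodic words of a regular ω-language [4]. We say that it *recognizes* this language.

The *recurrent* FDFA of $L$ has the automaton of $\sim_L$ as its leading automaton. Its progress DFA at the class of $u$ is the minimal DFA for
$$\{v\in\Sigma^+ : uv\sim_L u,\ uv^\omega\in L\}.$$
The progress DFA of the *syntactic* FDFA also remembers the class of $uv$. Both families are saturated. A finer leading automaton can give an exponentially smaller saturated family [15].

The queries are those of [5]. A membership query $\mathrm{MQ}(u,v)$ asks whether $uv^\omega\in L$, with $u$ and $v$ written out. An equivalence query presents an FDFA, and is answered by "yes" or by a pair that the FDFA misclassifies. Learning ends with a "yes". Bounds involving $\ell$ must hold at every moment, with $\ell\ge1$ bounding the counterexamples received so far.

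## 3 Small Families and Short Periods

We start with two elementary facts.

**Proposition 1.** *The language of a DBA with $n$ states has a saturated FDFA of size at most $n+2n^2$. If the states of the DBA accept pairwise different languages, then the syntactic and recurrent FDFAs have $n$ leading states and progress DFAs with at most $2n$ states.*

*Proof.* Take the DBA as the leading automaton. Let $A_q$ simulate it from $q$ and record in one bit whether a marked transition was taken. Its accepting state is $(q,1)$. This family is correct on all normalized pairs. Under the additional assumption the leading automaton is that of $\sim_L$, and both canonical progress DFAs are quotients of $A_q$. ∎

**Proposition 2.** *Two saturated FDFAs of size at most $B$ that recognize different languages disagree on a pair of length at most $2B^4$.*

*Proof.* Unroll a pair on which they disagree until it is normalized for both. Replace $u$ by a shortest word reaching the same two leading states. Replace $v$ by a shortest nonempty word that takes the two leading automata and the two progress DFAs to the same four states as $v$ does. The lengths are now at most $B^2$ and $B^4$, and neither answer has changed. ∎

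**Polling a Committee.** An automaton reading $uv^\omega$ sees the period again and again, so it can run several families in turn. It cannot do the same with the prefix, which it sees once. We therefore let an auxiliary automaton $M$ summarize the prefix.

**Theorem 1.** *Let $M$ be an automaton with a word $r_p$ attached to each state $p$. Let $\mathcal F_1,\dots,\mathcal F_s$ be saturated FDFAs of size at most $B$, with $s$ odd, and let $\Lambda\ge1$. There is a saturated FDFA $\mathcal H$ of size polynomial in $|M|,B,s,\Lambda$ with the following property. For every pair $(u,v)$ with $|v|\le\Lambda$ there is a pair $(x,y)$ such that*

1. *$xy^\omega=uv^\omega$, $|x|\le|u|+2|M||v|$ and $|y|\le|M||v|$, and*
2. *$\mathcal H$ accepts $(u,v)$ iff a majority of the $\mathcal F_i$ accept $(r_{M(x)},y)$.*

*Proof.* By Proposition 1 it suffices to construct a DBA. It runs $M$ throughout, and annotates each letter with the state of $M$ in which that letter is read. Put $D=|M|\Lambda$ and choose a prime $G$ with $D<G\le2D$. The DBA works in consecutive rounds of two parts each.

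The first part searches for a period, trying $P=1,\dots,D$ in order. To try $P$, the DBA reads $D$ blocks of $G$ letters. In each block it compares the first annotated letter with the one $P$ places later. It selects the first $P$ for which all $D$ comparisons succeed. If there is none, the round ends.

The second part takes a vote. Let $p$ be the state of $M$ when this part begins. For $i=1,\dots,s$ the DBA does the following.

- It starts the leading automaton of $\mathcal F_i$ in the state reached on $r_p$, and runs it on $B$ blocks of $P$ letters. Call the resulting state $q$.
- It runs this automaton and the progress DFA for $q$ on further blocks of $P$ letters, until the leading state is $q$ at the end of a block. It gives up after $B$ blocks.
- If $q$ has recurred and the progress DFA accepts, it counts a positive vote.

The last transition of a round is marked iff more than $s/2$ votes were positive. No other transition is marked. The DBA stores a constant number of states, counters and annotated letters. A stored letter contributes a factor $k$, which we suppress in the statement. So the DBA has polynomial size.

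Now let $|v|\le\Lambda$ and $t_0=|u|+|M||v|$. After $t_0$ letters the annotated form of $uv^\omega$ is periodic, with least period $P_0\le|M||v|\le D$. Consider a round that begins after this point. Since $G$ is coprime to $P_0$, the $D$ blocks of a trial begin at all residues modulo $P_0$. Hence the trial of $P$ succeeds iff $P$ is a period, and the round selects $P_0$.

All blocks of the second part then spell one word $y$ of length $P_0$. The state $q$ reached on $r_py^B$ lies on a cycle of $y$ of some length $j\le B$. So the $i$th vote is the answer of $\mathcal F_i$ on the normalized pair $(r_py^B,y^j)$. By saturation this is its answer on $(r_p,y)$.

If the DBA accepts, choose such a round with a positive majority. Otherwise choose one with a negative majority. Move the start of its second part back by a multiple of $P_0$ into the interval $[t_0,t_0+P_0)$, and let $x$ be the prefix of that length. Then $M(x)=p$ and $xy^\omega=uv^\omega$. ∎

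**A Language Without Small Families.** For the lower bound we need a language on which every small FDFA makes a short mistake. Place one token on each of the positions $0,\dots,t-1$. The letter $a$ moves every token from $p$ to $p+1$ modulo $t$. The letter $b$ exchanges the tokens on $0$ and $1$. The letter $c$ moves nothing and *hits* the token on $0$.

Let $L_t$ consist of the words in $\{a,b,c\}^\omega$ that hit every token infinitely often. Over these three letters, membership does not depend on any finite prefix. We regard $L_t$ as a language over $\{a,b,c,\#\}$.

**Theorem 2.** *Let $S\ge2$ be an integer, $h=\lceil2\log_2S\rceil+4$ and $t=2h$. Every FDFA of size at most $S$, saturated or not, disagrees with $L_t$ on a normalized pair of length $O(S^3\log^4S)$.*

*Proof.* We first find a word $g\in\{a,b\}^*$ of length $O(S^2\log^3S)$ with two properties. It permutes the positions as $a$ does, and every set of $h$ positions has more than $S^2$ different images under the prefixes of $g$.

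Choose $J=2(S^2+t)$ independent uniform permutations, and fix a set $A$ of $h$ positions. Each image of $A$ is uniform among $\binom{2h}{h}\ge2^h\ge16S^2$ sets. If there are at most $S^2$ different images, then at least $J/2$ draws repeat an earlier image while at most $S^2$ images have appeared. This has probability at most $2^J16^{-J/2}<2^{-t}$. Hence some choice of permutations works for all $A$.

Every permutation is a product of $O(t^2)$ adjacent transpositions, each realized by $O(t)$ letters. Let $g$ be a word of length $O(Jt^3)$ whose prefixes realize the $J$ chosen permutations and which as a whole realizes $a$.

Let $\mathcal F=(M,\{A_q\})$ have size at most $S$, and put $v=gc$. Then $v^\omega\in L_t$. Choose $x=v^i$ and $y=v^j$ with $j\ge1$, $i+j\le S$ and $M(x)=M(xy)=q$. Let $E$ be the product of $M$, started in $q$, with $A_q$. It has at most $S^2$ states. Call a word over $\{a,b,c\}$ a *variant* of $z$ if it is no longer than $z$, has as many letters $c$, and leads $E$ to the same state.

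Draw an edge from position $p$ to position $p'$ if some variant of $y$ moves a token from $p$ to $p'$ without hitting it. We claim that every set $A$ of $h$ positions has at least $h$ successors.

Suppose inductively that $A'$ is a set of $h$ positions, each reached from $A$ without a hit by a variant of $v^e$. For $e=0$ take $A'=A$. Run $E$ on $g$ from the state $E(v^e)$. By the choice of $g$, we can write $g=g_1g_2g_3$ so that $g_1$ and $g_1g_2$ lead to the same state but give different images of $A'$. Then $g$ and $g_1g_3$ lead to the same state. They also give different images of $A'$, since $g_3$ acts as a permutation. The two images together contain at least $h+1$ positions, and the following $c$ hits at most one of them. This gives the set for $e+1$, and $e=j$ proves the claim.

The graph therefore has arbitrarily long walks, and so it has a cycle of some length $r\le t$. Let $y_1,\dots,y_r$ be the variants along it. Then $x(y_1\cdots y_r)^\omega\notin L_t$, whereas $x(y^r)^\omega\in L_t$. Put
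$$z_e=y_{e+1}\cdots y_r\,y^e\quad(0\le e\le r),\qquad z'_e=y\,y_{e+2}\cdots y_r\,y^e\quad(0\le e<r).$$
All the pairs $(x,z_e)$ and $(x,z'_e)$ are normalized. The family gives the same answer on $(x,z_e)$ and $(x,z'_e)$, because $E(y_{e+1})=E(y)$. The language gives the same answer on $(x,z'_e)$ and $(x,z_{e+1})$, because the two periods are rotations of each other. As $L_t$ separates $(x,z_0)$ from $(x,z_r)$, one of these pairs is misclassified. Its length is at most $(t+1)S(|g|+1)=O(S^3\log^4S)$. ∎

## 4 Learning with Saturated Families

Let $L$ be the target, $n$ the index of $\sim_L$, and $N$ the least size of a saturated FDFA for $L$. Then $n\le N$.

**Auxiliary Procedures.** Put $d(s)=(k+2)s\log_2(2s)$. An FDFA of size $s$ is determined by its transitions, its accepting states, the number of leading states and the initial progress states. So there are at most $s^{ks}\cdot2^s\cdot s\cdot s^s\le2^{d(s)}$ of them, up to renaming.

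A *candidate* is a saturated FDFA. A candidate of size $s$ has *weight* $2^{-2d(s)}$. Since $d(s+1)\ge d(s)+1$, the total weight is at most $1$, and the candidates of size greater than $B$ weigh at most $2^{-d(B)}$. Let $w^*=2^{-2d(N)}$ be the weight of a smallest candidate for $L$. As $d(2N)\ge2d(N)$,
$$\text{the candidates of size greater than }2N\text{ weigh at most }w^*.\tag{1}$$

The procedure *Ask* poses an equivalence query and stops the algorithm on "yes". Otherwise it returns the counterexample and adds it, correctly classified, to a sample $X$.

The procedure *Majority* receives a finite nonempty set $V$ of candidates. It takes the least $b$ for which the members of size at most $b$ carry at least half the weight of $V$. It returns the product of these members, whose progress DFAs accept by weighted majority, with ties rejected. A pair normalized for the product is normalized for each member, so the product is saturated. Any counterexample to it refutes at least a quarter of the weight of $V$.

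The procedure *Poll* receives $V$, a bound $\Lambda$, and an automaton $M$ with access words $r_p$. It chooses a committee $\mathcal F_1,\dots,\mathcal F_s$ from $V$, with repetitions allowed and $s$ odd, that has the following property.

> (2) For every state $p$ and every $y$ with $1\le|y|\le|M|\Lambda$: if at least three quarters of the weight of $V$ gives one answer on $(r_p,y)$, then so does the majority of the committee.

If the members are drawn independently by weight, Hoeffding's inequality bounds the probability that (2) fails on a given pair by $e^{-s/8}$. There are at most $|M|(k+1)^{|M|\Lambda}$ pairs. So a committee with $s=O(|M|\Lambda\log(k+1))$ exists, and the procedure finds one by exhaustive search. It returns the family of Theorem 1.

The automaton $M$ comes from a closed observation table, as in [5]. Its access words $r_p$ are pairwise distinguished by experiments, which are pairs. Initially there are no experiments, and the only access word is the empty word.

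The procedure *Refine* receives $(x,y)$ with $\mathrm{MQ}(x,y)\ne\mathrm{MQ}(r_{M(x)},y)$. These are the first and last of the values
$$\mathrm{MQ}\big(r_{M(x[1..i])}\,x[i+1..|x|],\ y\big),\qquad0\le i\le|x|.$$
Binary search [22] finds two consecutive values that differ. They give an experiment separating some word $r_p\sigma$, with $\sigma\in\Sigma$, from the access word of the $\sigma$-successor of $p$. Adding it and closing the table adds a state. The access words remain pairwise inequivalent under $\sim_L$, so $|M|\le n$ and there are fewer than $n$ calls.

**The Main Scheme.** The learner keeps a size bound $B$. It uses the exact majority when that is small enough, and a committee otherwise. Line 8 keeps it from forcing a long counterexample after it has identified the target on all short pairs.

**Algorithm 1.**

```
 1  B := 2;  X := empty sample;  M := the one-state automaton
 2  repeat
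 3     Λ := 2B^4;  V := the candidates of size ≤ B consistent with X
 4     if V is empty then B := B^2
 5     else if Majority(V) has size ≤ Λ then Ask(Majority(V))
 6     else
 7        H := Poll(V, Λ, M)
 8        if some C in V agrees with H on all pairs of length ≤ Λ
             then Ask(C)
 9        (u,v) := Ask(H)
10        if |v| > Λ then B := B^2
11        else let (x,y) be given by Theorem 1, and let p := M(x)
12           if MQ(r_p, y) ≠ MQ(x, y) then Refine(x, y)
13           else add (r_p, y), correctly classified, to X
```

**Theorem 3.** *Against every teacher, Algorithm 1 halts with a saturated FDFA for $L$.*

1. *It asks $O(kN\log N)$ equivalence queries. Each is a saturated FDFA of size polynomial in $N$, $k$ and $\ell$.*
2. *It asks $O(kN\log N+kn^2+n\log(n\ell))$ membership queries, each of length $O(n\ell)$.*
3. *If the teacher always returns a shortest counterexample, the total size of all queries is polynomial in $N$ and $k$.*

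*Proof.* An iteration asks at most two equivalence queries. If it does not halt, it calls *Refine*, squares $B$, or ends in line 5 or line 13. Call an iteration of the last kind a *cut*.

Every cut refutes at least a quarter of the weight of the set $V$ computed in line 3. We saw this for line 5. In line 13 the correct answer on $(r_p,y)$ equals that on $(u,v)$. It therefore differs from the answer of $\mathcal H$ on $(u,v)$, which is the vote of the committee on $(r_p,y)$. By (2), less than three quarters of the weight of $V$ is correct on $(r_p,y)$.

We count the cuts. A nonempty $V$ has weight between $2^{-2d(B)}$ and $1$, so there are $O(d(B))$ cuts for each value of $B$. The values $B<2N$ thus contribute $O(d(N))$ cuts altogether.

For $B\ge2N$, let $W$ be the weight of all candidates consistent with $X$, regardless of size. The set $V$ contains a smallest candidate for $L$, so by (1) it carries at least half of $W$. Each cut therefore multiplies $W$ by at most $7/8$. Since $W$ never increases and $w^*\le W\le1$, there are $O(d(N))$ further cuts.

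Next we count the squarings. If $B\ge2N$, then $V$ is nonempty, and by (1) the procedure *Majority* uses only candidates of size at most $2N$. There are at most $r=2^{d(2N)+1}$ of these, so its result has size at most $2(2N)^{2r}$. After $e$ squarings we have $B=2^{2^e}$. Hence after $O(d(N))$ squarings line 5 always applies, and $B$ no longer changes.

With the fewer than $n$ calls of *Refine*, this gives $O(d(N))=O(kN\log N)$ iterations. In particular the algorithm halts.

The bound $B$ is squared only if $B<N$ or a counterexample is longer than $\Lambda$. So $B\le\max(2,N,\ell)^2$ at all times, and Theorem 1 completes the proof of item 1.

Line 12 asks two membership queries per iteration. The table has $O(kn)$ rows and fewer than $n$ experiments, and its access words are shorter than $n$. The pairs $(x,y)$ have length $O(n\ell)$, so each binary search takes $O(1+\log(n\ell))$ queries. This proves item 2.

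For item 3, suppose that $B\ge N$, so that $V$ contains a candidate for $L$. If $\mathcal H$ agrees with $L$ on all pairs of length at most $\Lambda$, then line 8 finds some $\mathcal C$. By Proposition 2 it recognizes $L$, and the algorithm halts. Thus whenever line 9 is reached, a shortest counterexample has length at most $\Lambda$, and $B$ is not squared. It follows that $B\le\max(2,N)^2$, and all hypotheses have size polynomial in $N$ and $k$. They are saturated, so Proposition 2 bounds $\ell$ by such a polynomial as well. ∎

The final hypothesis determines $L$. The recurrent, syntactic and periodic FDFAs can be computed from it without further queries.

**When the Leading Automaton Is Known.** If $M$ is initialized to the automaton of $\sim_L$, the two answers in line 12 always agree and follow from the counterexample. The algorithm then needs no membership queries at all.

**The Need for Larger Hypotheses.** We now show that item 3 fails for arbitrary teachers. The learner may be randomized, use unlimited time, ask membership queries of any length, and present unsaturated families.

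**Theorem 4.** *Let $S\ge2$, let $t\le4\log_2S+10$ be as in Theorem 2, and let $n\ge3t$. Put*
$$K=\Big\lfloor\frac n{3t}\Big\rfloor,\qquad Q=\Big\lfloor\frac{e^{K/t}}{2n}\Big\rfloor.$$
*For every learner there are a target over four letters and a teacher with the following properties.*

1. *The syntactic and recurrent FDFAs of the target have at most $n$ leading states and progress DFAs with at most $2n$ states.*
2. *With probability at least $1/2$, the learner receives no "yes" before it has asked $Q$ queries or presented an FDFA of size greater than $S$, and until then all counterexamples have length $O(S^3\log^4S)$.*

*Proof.* Choose positions $\rho_0,\dots,\rho_{K-1}$ and a word $\pi\in\{a,b\}^K$, all uniformly and independently. They determine a DBA as follows.

The *main* states are the pairs $(z,p)$ of a residue $z$ modulo $K$ and a position $p$. They are numbered $1,\dots,tK$, and $(0,0)$ is initial. On $a$, $b$ and $c$ the DBA follows the token on $p$. When that token is hit, it takes a marked transition to $(z+1,\rho_z)$.

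On $\#$, main state number $j$ moves to a state that accepts exactly $a^jb\pi\Sigma^\omega$. These states lie on one path spelling $a^{tK}b\pi$, which ends in an accepting sink. Every deviation from the path leads to a rejecting sink. The DBA has $2tK+K+3\le n$ states.

The states on the path and the sinks accept pairwise different languages, and each accepts either all or none of the words beginning with $\#$. Among those words, main state $j$ accepts exactly $\#a^jb\pi\Sigma^\omega$. So all states accept different languages, and Proposition 1 gives item 1.

We claim that for every fixed ω-word $w$, the DBA disagrees with $L_t$ on $w$ with probability at most $ne^{-K/t}$. There are three cases.

- If $w$ contains $\#$, then $w\notin L_t$. The DBA accepts only if $\pi$ follows the first $b$ after the first $\#$. This has probability at most $2^{-K}\le e^{-K/t}$.
- If $w\in L_t$, then every token that the DBA follows is eventually hit, so the DBA accepts.
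- Otherwise some token is never hit after some time $T$. Fix a main state and consider the run from it at time $T$. Its first $K$ marked transitions use different values $\rho_z$. Given the earlier ones, each lands on that token with probability $1/t$, and after such a landing no marked transition occurs. So this run accepts with probability at most $(1-1/t)^K$. A union bound over the $tK\le n$ main states covers the actual run.

Now fix the random choices of the learner and define a reference run. Membership queries are answered according to $L_t$. An FDFA of size at most $S$ is answered with a fixed pair supplied by Theorem 2. The run is stopped after $Q$ queries or at the first larger FDFA. It involves at most $Q$ ω-words, none depending on $\rho$ or $\pi$. By the claim, with probability at least $1/2$ the DBA agrees with $L_t$ on all of them.

Let the teacher for the DBA give the reference answer whenever it is correct, and any correct answer otherwise. With probability at least $1/2$, the actual run then begins with the reference run, which contains no "yes". Averaging over the learner's random choices gives a single pair $(\rho,\pi)$ for which item 2 holds. ∎

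**Corollary 1.** *Consider learners that must succeed against every teacher over a four-letter alphabet. Let $N'$ be the size of the syntactic FDFA of the target. The following hold already for targets with at most $n$ leading states and $N'\le3n^2$.*

1. *In the worst case, the number of queries or the size of some hypothesis is $2^{\Omega(n^{1/3})}$.*
2. *A learner whose hypotheses have size polynomial in $N'$ asks $2^{\Omega(n/\log^2n)}$ queries in the worst case.*
3. *No learner asks a number of queries polynomial in $N'$ and $\ell$ using hypotheses of size $\mathrm{poly}(N')\cdot\ell^{1/4}$.*

*Proof.* We have $K/t\ge n/(3t^2)-1$. Take $S=\lceil2^{n^{1/3}}\rceil$ for item 1, and a sufficiently large power of $n$ for item 2. For item 3, take a power of $n$ so large that $\mathrm{poly}(3n^2)\cdot\ell^{1/4}\le S$ for $\ell=O(S^3\log^4S)$ and large $n$. In the event of Theorem 4 no hypothesis then exceeds $S$. So the learner asks $2^{\Omega(n/\log^2n)}$ queries while $\ell$ is still polynomial in $n$. ∎

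The recurrent FDFA is no larger than the syntactic one, so the corollary applies to it as well.

**Time Complexity.** Algorithm 1 searches through all candidates and does not run in polynomial time. For small hypotheses, however, a simple enumeration nearly matches item 2 of Corollary 1, even in running time.

**Proposition 3.** *Suppose the learner knows the index $n$ of $\sim_L$ and a bound $m$ on the sizes of the recurrent progress DFAs. Then it can learn the recurrent FDFA in time $n^{kn}\,\mathrm{poly}(k,n,m,\ell)$, using possibly unsaturated hypotheses of size at most $n+nm$.*

*Proof.* Try each of the at most $n^{kn}$ leading automata $M$ with $n$ states. For each state $q$, choose a shortest access word $r_q$ and run $L^*$ for
$$K_q=\{v\in\Sigma^+: M(r_qv)=q,\ r_qv^\omega\in L\}.$$
Present $M$ with the current DFAs, and normalize the counterexample to $(x,y)$. If the DFA for $M(x)$ misclassifies $y$ with respect to $K_{M(x)}$, pass $y$ to its copy of $L^*$. Otherwise abandon $M$. Abandon it also if some table exceeds $m$ states.

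Each attempt takes polynomial time, and the attempt with the automaton of $\sim_L$ succeeds. Conversely, a successful leading automaton refines $\sim_L$ and has $n$ states, so it is that automaton. Restricting its progress DFAs to nonempty loops and minimizing them gives the recurrent FDFA. ∎

## 5 Conclusions

We have shown that the periodic FDFA is not needed to bound the queries used to learn a regular ω-language. A learner can manage with $O(|\Sigma|N\log N)$ saturated hypotheses of size polynomial in the smallest saturated family, the alphabet and the counterexample length. Unlike for DFAs, the teacher's choice of counterexamples matters greatly. Shortest counterexamples allow queries of total size polynomial in the target alone, while arbitrary ones force a cost of $2^{\Omega(n^{1/3})}$. It remains open whether the recurrent FDFA can be learned in this model in time polynomial in its size and the counterexample length.
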